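# A matching lower bound for monotonic simplex algorithms with few degenerate pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilen, Csizmadia and Illés proved that their monotonic build-up (MBU) simplex algorithm solves a linear feasibility problem with $m$ equations in at most $m\Delta$ pivots, provided that it meets no locally strongly degenerate tableau. Here $\Delta$ is a number determined by the data. We show that under this assumption no selection of pivots can improve the bound, even by a constant factor.

For $U\to\infty$ and $\log U=o(m)$ we construct transshipment problems on planar networks with $\Delta\le U$. From a given starting basis the algorithm has a run satisfying the assumption, and every such run makes $(1-o(1))\,mU$ pivots. The lower bound holds for every pivot sequence that reaches a feasible basis, keeps feasible variables feasible, and contains $o(m/\log U)$ degenerate pivots. Some limit on degenerate pivots is necessary: without one, $2m$ pivots suffice for the same problems.

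**Keywords:** feasibility problem, monotonic simplex algorithms, lower bound, degeneracy, network flows.

**Mathematics Subject Classification 2020:** 90C05, 90C35, 90C49.

## 1 Introduction

The worst case analysis of pivot algorithms goes back to the cube of Klee and Minty [10]. Soon afterwards Jeroslow [7] treated the greatest improvement rule, and Zadeh [12] showed that exponential behaviour already occurs for network flows. Recent lower bounds cover whole families of rules, such as shadow vertex and steepest edge rules [3] or certain rules based on rankings of the variables [5].

Upper bounds can be obtained if they may depend on the size of the data. Consider the *feasibility problem*

$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Bilen, Csizmadia and Illés [2] adapted the MBU simplex algorithm of Anstreicher and Terlaky [1] to (1). Their algorithm repairs the negative variables one at a time and never makes a nonnegative variable negative. Under a weak nondegeneracy assumption each repair takes at most $\Delta$ pivots, which gives the bound $m\Delta$. They remark that this bound is generally not tight, and suggest choosing the driving and entering variables more carefully.

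The closest sharpness result we know concerns Dantzig's rule. Kitahara and Mizuno [8] bounded the number of different solutions it generates in terms of $m$, $n$ and the ratio between the largest and smallest positive entries of basic feasible solutions. In [9] they gave a Klee–Minty problem on which the number of iterations equals this ratio. That example concerns one rule, and it has no additional factor $m$. For (1), a good selection might be expected to do much better than $m\Delta$, since Fukuda and Terlaky [6] showed that admissible pivot sequences of linear length exist when monotonicity is not required.

We prove that, within the assumption of [2], the best selection is asymptotically as slow as the bound permits. For every sufficiently large $U$ with $\log U=o(m)$ we construct a problem with $\Delta\le U$ on which runs satisfying the assumption exist, and all of them make $(1-o(1))\,mU$ pivots. Thus the factor $m$, the factor $\Delta$ and the leading constant $1$ are needed simultaneously. The matrix is the incidence matrix of a planar digraph, so the result applies to the totally unimodular class singled out in [2].

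The proof does not depend on how pivots are selected. The driving variable may be changed at any time, pivots need not increase it, and $o(m/\log U)$ degenerate pivots are allowed. Sequences with more degenerate pivots are not covered. Upper bounds on the number of degenerate pivots needed to leave a vertex are given in [4, 11].

Geometrically, we place walls inside a polyhedron. A wall removes no solution, but it can be crossed only by a degenerate pivot or through a prescribed opening. The openings force one long path to be travelled back and forth many times. The long path comes from the reflection idea of Klee and Minty, in a network form similar to Zadeh's.

Section 2 fixes the notation. Section 3 constructs the networks. Section 4 adds the infeasible variables and proves the lower bound.

## 2 Definitions and notations

For a basis $B$ of (1), let $\bar{\mathbf b}=B^{-1}\mathbf b$, and let $\tau_{ij}$ denote the entries of the tableau $B^{-1}A$. The basis is *nondegenerate* if $\bar{\mathbf b}$ has no zero entry. Logarithms are to base $2$.

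**Definition 2.1.** A pivot is *degenerate* if it does not change the basic solution. It is *monotonic* if every variable that is nonnegative before the pivot is nonnegative after it.

The MBU algorithm of [2] chooses a *driving variable* $x_r<0$ and keeps it until it is feasible. In each step it chooses a column $j$ with $\tau_{rj}<0$ and computes

$$\Theta_1=\frac{\bar b_r}{\tau_{rj}},\qquad \Theta_2=\min\left\{\frac{\bar b_i}{\tau_{ij}}:\ \bar b_i\ge0,\ \tau_{ij}>0\right\},$$

with $\min\emptyset=\infty$. It pivots in row $r$ if $\Theta_1\le\Theta_2$, and otherwise in a row attaining $\Theta_2$. If $\Theta_2=0$, the tableau is *locally strongly degenerate* with respect to $j$, and an anti-degeneracy procedure is called first.

**Definition 2.2.** A complete run of the algorithm is *regular* if $\Theta_2>0$ for every chosen column.

All pivots of a regular run are monotonic and nondegenerate. On a feasible problem the run ends at a feasible basis.

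Let $\Delta_{\max}$ be the largest value of $-\bar b_r$ over all bases and rows. Let $\Delta_A$ be the smallest value of $-\tau_{rj}\bar b_i/\tau_{ij}$ over all bases and indices with $\tau_{rj}<0$, $\bar b_i>0$ and $\tau_{ij}>0$. Put $\Delta=\lceil\Delta_{\max}/\Delta_A\rceil$.

**Theorem 2.1** ([2, Theorem 3.1]). *A regular run makes at most $m\Delta$ pivots.*

We describe our problems by node potentials. A *system* is a connected directed multigraph in which each node is a real variable and each arc is an inequality $y\ge z+c$ between its end nodes, with $c$ an integer. Node values are taken up to a common translation. The variables of (1) are the slacks of the arcs, and an arc is *tight* if its slack is zero.

The signed sum of the slacks around a cycle does not depend on the node values. We call its absolute value the *length* of the cycle. Here paths and cycles may use arcs in either direction.

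For a plane graph, the equations of the bounded faces describe exactly the possible slack vectors. Their number is

$$m=\#\text{arcs}-\#\text{nodes}+1.$$

Their matrix is the node–arc incidence matrix of the dual digraph with one row deleted. Hence a planar system is an uncapacitated transshipment problem of the form (1) on a planar network, with integral $\mathbf b$.

We use three standard facts.

1. The nonbasic variables of a basis form a spanning tree, and the basic solution makes the arcs of this tree tight.
2. In a nondegenerate pivot, the arcs common to the two trees, called the *kept* arcs, form a forest with two components. One component is translated against the other. The arc leaving the tree is tight only before the pivot, and the arc joining it is tight only after the pivot.
3. Tableau entries are $0$ or $\pm1$, and each $|\bar b_i|$ is the length of a cycle. Thus $\Delta_A\ge1$, and $\Delta$ is at most the largest cycle length.

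## 3 Networks that force long pivot sequences

A *term* is a node plus an integer constant. Let $\alpha,\beta,\gamma$ be terms of three different nodes.

**Definition 3.1.** The *stop* $(\alpha,\beta)$ is a new node $u$ with the arcs $u\ge\alpha$ and $u\ge\beta$. The *gate* $(\alpha,\beta;\gamma)$ consists of two new nodes $u,v$ with the arcs

$$u\ge\alpha,\quad u\ge\beta,\qquad v\ge\alpha,\quad v\ge\beta,\quad v\ge\gamma .$$

In the *reversed gate* all five inequalities are reversed. The new nodes are called *auxiliary*, and they meet no other arcs.

Stops and gates do not restrict the values of the other nodes, but they do restrict pivot sequences.

**Proposition 3.1.** Consider a sequence of nondegenerate pivots whose basic solutions all satisfy the arcs of a given stop or gate. Suppose that $\alpha-\beta$ is positive at one end of the sequence and negative at the other. Then some basic solution of the sequence satisfies

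- $\alpha=\beta$, for a stop;
- $\alpha=\beta\le\gamma$, for a gate;
- $\alpha=\beta\ge\gamma$, for a reversed gate.

*Proof.* The third case follows from the second by negating all node values. In the first two cases, an auxiliary node meets a tree arc and satisfies all its arcs, so at every basis it equals its largest lower bound. It therefore cannot move while all other nodes stay fixed. Consequently every pivot has a kept arc at each of the auxiliary nodes in question.

If the arc $u\ge\alpha$ is kept, then $\alpha\ge\beta$ both before and after the pivot, and symmetrically for $u\ge\beta$. So a single pivot cannot take $\alpha-\beta$ from one strict sign to the other. This proves the claim for a stop.

For a gate, by symmetry we may choose consecutive bases $B_0,\dots,B_{k+1}$, with $k\ge1$, such that

$$\alpha>\beta\text{ at }B_0,\qquad \alpha=\beta\text{ at }B_1,\dots,B_k,\qquad \alpha<\beta\text{ at }B_{k+1}.$$

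Suppose that $\gamma<\alpha$ at each of $B_1,\dots,B_k$. Then the four arcs joining $u,v$ to $\alpha,\beta$ are tight at all these bases. By fact 2, the set $Q$ of those among them that lie in the tree is the same for $B_1,\dots,B_k$.

The only gate arcs that can be tight at both $B_0$ and $B_1$ are $u\ge\alpha$ and $v\ge\alpha$. Both must therefore be kept, so they belong to $Q$. The pivot from $B_k$ to $B_{k+1}$ shows in the same way that $u\ge\beta$ and $v\ge\beta$ belong to $Q$. These four arcs form a cycle in a tree, which is a contradiction. □

Now let $N$ be a system with two *terminals* $p,q$, and call $w=q-p$ its *width*. Making all arcs of a $p$–$q$ path tight determines $w$. We call this value the width of the path.

A *track* is a polygonal path of solutions of $N$ with three properties:

- at each corner, including the two ends, the tight arcs form a spanning tree;
- inside each segment, they form a spanning forest with two components;
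- $w$ is not constant on any segment.

Each segment of a track is thus a nondegenerate pivot. A *sweep* is a maximal part of the track on which $w$ is monotone.

**Definition 3.2.** Let $\delta\ge1$ and $L>2\delta$ be integers. The system $N$ is an $(L,\delta,T,M,e)$-*channel* if the following hold.

- **(C1)** $N$ is planar even after adding an edge $pq$, and every solution has $0\le w\le L$.
- **(C2)** $N$ has a track with $M$ sweeps from $w=0$ to $w=L$. All corners other than the two ends satisfy $\delta<w<L-\delta$.
- **(C3)** Let $N$ be part of any system whose other arcs meet $N$ only at its terminals. Every sequence of nondegenerate pivots from $w\le\delta$ to $w\ge L-\delta$, whose basic solutions all satisfy the arcs of $N$, has at least $T$ pivots.
- **(C4)** Every $p$–$q$ path has width in $[-e,L+e]$, and every cycle has length at most $L+2e$.

Pivots can be reversed, so (C3) also holds in the opposite direction.

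**Proposition 3.2.** For all integers $R,\delta\ge1$ there is an $(R+2\delta,\delta,R,1,0)$-channel with $R$ equations.

*Proof.* Take the two arcs $0\le q-p\le R+2\delta$ and the stops $(q,p+i)$ for $i=\delta+1,\dots,\delta+R-1$. The graph consists of parallel $p$–$q$ paths with widths in $[0,R+2\delta]$, which gives (C1) and (C4). It has $2R$ arcs and $R+1$ nodes.

Increase $w$ from $0$ to $R+2\delta$, keeping each auxiliary node at its largest lower bound. This is a track with inner corners at the values $w=i$, so (C2) holds. By Proposition 3.1, a sequence as in (C3) visits all $R-1$ of these values between its ends. It therefore has at least $R$ pivots. □

### 3.1 Two operations on channels

The first operation doubles $T$ and approximately doubles $L$. The second triples $T$ and leaves $L$ almost unchanged.

In both proofs we first describe a track without the new gates. We then give each gate node the value of its largest lower bound, or its smallest upper bound if the gate is reversed. Such a node is a leaf of the graph of tight arcs, except where two of its arcs are tight. We call this a *tie*.

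If a tie occurs at an isolated inner point of a segment, its two terms belong to different components of the forest. The two tight arcs then complete a spanning tree, and the point becomes a new corner. Hence we obtain a track whenever ties occur only at isolated inner points of segments, one at a time.

**Proposition 3.3 (doubling).** From an $(L,\delta,T,1,e)$-channel one obtains a

$$(2L+\delta+3,\ \delta,\ 2T,\ 1,\ e+9\delta)\text{-channel}$$

by adding $4$ nodes and $9$ arcs, that is, $5$ equations.

*Proof.* Add new terminals $s,t$, and write $\xi=p-s$ and $\eta=t-q$. Add the arcs

$$s\le p,\qquad t\ge q,\qquad s\ge q-L-\delta-2,\qquad t\le p+L+1 .$$

They say that $0\le\xi\le L+\delta+2-w$ and $0\le\eta\le L+1-w$. Add also the gate

$$(\alpha,\beta;\gamma)=(s+\delta+1,\ p;\ q-L+\delta).$$

Thus $\alpha-\beta=\delta+1-\xi$ and $\gamma-\beta=w-L+\delta$. Put $L'=2L+\delta+3$. The new width $w'=t-s$ satisfies

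$$w'=w+\xi+\eta,\qquad L'-w'=w+(L+\delta+2-w-\xi)+(L+1-w-\eta). \tag{2}$$

*(C1).* All summands in (2) are nonnegative, so $0\le w'\le L'$. Represent $N$ by an edge $pq$. Together with an edge $st$, the nodes $p,q,s,t$ then form $K_4$. Put $v$ in the face $spq$ and $u$ beside the edge $sp$. By (C1) for $N$, substituting $N$ for its edge preserves planarity.

*(C2).* Proceed in four stages.

1. Follow the track of $N$ with $\xi=\eta=0$.
2. At $w=L$, increase $\eta$ to $1$.
3. At $w=L$, increase $\xi$ to $\delta+2$.
4. Follow the track of $N$ backwards, keeping $\xi$ and $\eta$ at their upper bounds.

The width $w'$ increases throughout. In stages 1 and 2 we have $\alpha>\max(\beta,\gamma)$, so there is no tie. In stage 3, $v$ has a tie at $\xi=1$ and $u$ has one at $\xi=\delta+1$. In stage 4 we have $\alpha<\beta$, and the only tie is that of $v$ at $w=L-\delta$. This is not a corner of the old track.

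We have $w'=w$ in stage 1, $L\le w'\le L'-L$ in stages 2 and 3, and $w'=L'-w$ in stage 4. Hence all inner corners satisfy $\delta<w'<L'-\delta$.

*(C3).* If $w'\le\delta$, then $w\le\delta$ and $\xi\le\delta$, so $\alpha>\beta$. If $w'\ge L'-\delta$, then $w\le\delta$ by (2). Moreover $\xi\ge w'-(L+1)\ge L+2$, so $\alpha<\beta$.

By Proposition 3.1 some basis in between has $\gamma\ge\beta$, that is, $w\ge L-\delta$. Applying (C3) for $N$ before and after this basis gives $2T$ pivots.

*(C4).* Round the constants of the new arcs by deleting every summand other than $\pm L$. The changes total $4\delta+5\le9\delta$. After rounding, all new arcs are tight when $s=u=v=p$ and $t=q=p+L$.

An $s$–$t$ path made of new arcs then has width $L$, and a cycle made of new arcs has length $0$. An $s$–$t$ path or a cycle using both old and new arcs contains exactly one $p$–$q$ path of $N$, of some width $\omega\in[-e,L+e]$. Its width is then $L\pm(\omega-L)\in[-e,2L+e]$, or its length is $|\omega-L|\le L+e$. Undoing the rounding proves (C4). □

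**Proposition 3.4 (tripling).** From an $(L,\delta,T,M,e)$-channel with $\delta\ge2$ one obtains an

$$(L+2\delta+4,\ \delta-1,\ 3T,\ 3M,\ e+23\delta)\text{-channel}$$

by adding $6$ nodes and $14$ arcs, that is, $8$ equations.

*Proof.* The new terminals are $p$ and a new node $t$. Write $\eta=t-q$. Add the two arcs $0\le\eta\le2\delta+4$, the stop $(t,\ q+\delta+2)$, and

$$\text{the reversed gate }\ G_1=(t-\delta-1,\ q;\ p+L-\delta),$$

$$\text{the gate }\ G_2=(t-\delta-3,\ q;\ p+\delta).$$

Put $L'=L+2\delta+4$. The new width is $w'=w+\eta$.

*(C1).* Clearly $0\le w'\le L'$. Represent $N$ by an edge $pq$ and add an edge $pt$. Put the two auxiliary nodes of degree three on opposite sides of the triangle $pqt$. The remaining additions are paths parallel to $qt$. Thus the graph is planar.

*(C2).* Proceed in five stages.

1. Follow the track of $N$ with $\eta=0$.
2. At $w=L$, increase $\eta$ to $\delta+2$.
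3. Follow the track backwards with $\eta=\delta+2$. Both arcs of the new stop are tight, and they attach $t$ to $q$.
4. At $w=0$, increase $\eta$ to $2\delta+4$.
5. Follow the track forwards with $\eta=2\delta+4$.

Outside stage 3 the node of the new stop is a leaf. After subtracting $q$, the terms of $G_1$ are $(\eta-\delta-1,\ 0;\ L-\delta-w)$, and those of $G_2$ are $(\eta-\delta-3,\ 0;\ \delta-w)$. The ties are therefore exactly the following.

| Stage | Ties in $G_1$ | Ties in $G_2$ |
|---|---|---|
| 1 | none | $w=\delta$ |
| 2 | $\eta=1$ and $\eta=\delta+1$ | none |
| 3 | $w=L-\delta$ | $w=\delta$ |
| 4 | none | $\eta=\delta+3$ and $\eta=2\delta+3$ |
| 5 | $w=L-\delta$ | none |

Each entry concerns a single node. By (C2) for $N$ and $L>2\delta$, the ties occur at distinct inner points of segments. We obtain a track whose inner corners satisfy $\delta\le w'\le L'-\delta$, as required for the parameter $\delta-1$.

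The old track begins and ends with an increasing sweep. So stage 2 extends the last sweep of stage 1, and stage 4 extends the first sweep of stage 5. There are $3M$ sweeps in total.

*(C3).* At the start of the sequence, $w\le\delta$ and $\eta\le\delta$. At its end, $w\ge L-\delta$ and $\eta\ge\delta+4$.

Proposition 3.1 for $G_1$ gives a basis with $\eta=\delta+1$ and $w\ge L-\delta$. Applied to $G_2$ and the rest of the sequence, it gives a later basis with $\eta=\delta+3$ and $w\le\delta$. These two bases divide the sequence into three parts, each with at least $T$ pivots.

*(C4).* Round the new constants as before. The changes total $9\delta+14\le23\delta$. After rounding, each new arc not meeting $p$ has constant $0$. When tight, the two new arcs at $p$ place their other ends at $p+L$ and $p$.

A $p$–$t$ path therefore has width $0$, $L$, or the width of a $p$–$q$ path of $N$. Consider a cycle not contained in $N$. If it avoids $p$, its length is $0$. Otherwise its length is the difference of two such widths, at most one of which comes from $N$, so it is at most $L+e$. Undoing the rounding proves (C4). □

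**Corollary 3.1.** For all integers $R,K,J\ge1$ there is an $(L,\ 1,\ 3^J2^KR,\ 3^J,\ e)$-channel with $R+5K+8J$ equations and

$$L+2e+2\le 2^K(R+120J^2).$$

*Proof.* Start from Proposition 3.2 with $\delta=J+1$. Apply $K$ doublings and then $J$ triplings. A doubling multiplies $L+\delta+3$ by two, and a tripling adds at most $2J+6$ to $L$. Hence

$$L\le2^K(R+3J+6)+J(2J+6)\le 2^K(R+17J^2).$$

Since $K+J\le2^KJ$, we also have $e\le23(K+J)(J+1)\le46\cdot2^KJ^2$. □

## 4 The lower bound

The track of this channel is not monotone, so a single driving variable cannot follow it. We supply one driving variable for each sweep, at the cost of one equation each.

**Proposition 4.1.** For all integers $R,K,J\ge1$ there is a planar system with

$$\mu=3^J+R+5K+8J$$

equations and at most $2\mu$ arcs, together with a starting basis, such that:

- (a) every cycle has length at most $2^K(R+120J^2)$;
- (b) the MBU algorithm has a regular run that visits only nondegenerate bases and ends at a feasible basis;
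- (c) every sequence of monotonic nondegenerate pivots from the starting basis to a feasible basis has at least $3^J2^KR$ pivots.

*Proof.* Take the channel $N$ of Corollary 3.1, with terminals $p,q$, and put $M=3^J$. For $1\le j<M$ add a node $y_j$ with two arcs:

| | Holding arc | Goal $j$ |
|---|---|---|
| $j$ odd | $y_j\ge q$ | $y_j\ge p+L+1$ |
| $j$ even | $y_j\ge p$ | $y_j\ge q+1$ |

Goal $M$ is one further arc, $q\ge p+L-1$. These additions give $M$ equations. The channel of Proposition 3.2 has twice as many arcs as equations, and every later step adds at most two arcs per equation. So there are at most $2\mu$ arcs.

The starting tree consists of the first tree of the track and all holding arcs. At this basis exactly the $M$ goals are violated.

(a) The additions are parallel $p$–$q$ paths of widths $L+1$, $-1$ and $L-1$. The system is planar by (C1). By (C4), its cycles have length at most $L+2e+2$.

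(b) Let $j<M$. While its holding arc is tight, goal $j$ has slack $w-L-1$ for odd $j$ and $-w-1$ for even $j$. Both are negative for $0\le w\le L$. While goal $j$ is tight, its holding arc has slack $L+1-w$ or $w+1$, respectively. Both are positive.

Choose the slacks of goals $1,\dots,M$ as driving variables, in this order. For $j<M$, first follow sweep $j$ of the track. Odd sweeps increase $w$ and even sweeps decrease it, so each segment increases the driving variable.

The column that starts such a segment is therefore eligible. At the end of the segment exactly one positive slack has reached zero, while the driving variable is still negative. Thus $0<\Theta_2<\Theta_1$, and the algorithm pivots to the next corner.

At the end of the sweep, release the holding arc of $y_j$ and raise $y_j$ until goal $j$ is tight. This is a pivot in the driving row. From then on, keep goal $j$ in the tree.

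By (C2), goal $M$ is violated at every corner except the last. Follow the last sweep until $w=L-1$, which happens inside its final segment. A pivot in the driving row then gives a feasible basis. At every basis visited, only the tree arcs are tight.

(c) The arcs of $N$ are satisfied initially, so monotonicity keeps them satisfied. The sequence starts at $w=0$ and ends with $w\ge L-1$. Now apply (C3). □

It remains to choose the parameters so that almost every equation belongs to a driving variable, and so that $2^KR$ is almost the largest cycle length.

**Theorem 4.1.** *For every $0<\varepsilon<1$ there is a number $U_0$ with the following property. Put $C=56/\varepsilon$, and let $U\ge U_0$ and $m\ge C\log U$ be integers. Then there is a feasible transshipment problem (1) on a planar network, with $m$ equations, at most $2m$ variables, integral $\mathbf b$ and $\Delta\le U$, and a starting basis such that:*

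*(i) the MBU algorithm has a regular run, all of whose bases are nondegenerate;*

*(ii) every sequence of monotonic pivots from the starting basis to a feasible basis that contains at most $D$ degenerate pivots has at least*

$$(1-\varepsilon)\,\bigl(m-C(D+1)\log U\bigr)\,U$$

*pivots.*

*Proof.* Put $\ell=\log U$. Choose the integer $K$ with $\ell\le U/2^K<2\ell$, and the least integer $J$ with $3^J\ge16\ell/\varepsilon$. Let

$$R=\lfloor U/2^K\rfloor-120J^2.$$

For fixed $\varepsilon$ we have $J=O(\log\ell)$. Hence, for sufficiently large $U_0$,

$$1\le K\le\ell,\qquad 5\le J\le\ell/8,\qquad (1-\varepsilon/2)\,U/2^K\le R\le2\ell .$$

Call the system of Proposition 4.1 with these parameters a *block*. Its cycles have length at most $U$. Its number $\mu$ of equations satisfies

$$\mu-3^J\le8\ell\le\frac\varepsilon2\,\mu,\qquad \mu\le\frac{48\ell}{\varepsilon}+8\ell\le C\ell .$$

The bound in Proposition 4.1(c) is therefore at least

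$$(1-\varepsilon/2)^2\mu U\ge(1-\varepsilon)\,\mu U. \tag{3}$$

Take $k=\lfloor m/\mu\rfloor\ge1$ blocks and identify their terminals $p$. To obtain exactly $m$ equations, add $m-k\mu$ nodes $z$ with the two arcs $0\le z-p\le1$, starting at $z=p$. The system is planar and has at most $2m$ arcs.

Every cycle lies in a single block or a single added pair of arcs, so $\Delta\le U$. Running through the blocks one after another as in Proposition 4.1(b) proves (i).

A pivot exchanges two arcs of a common cycle, and it changes slacks only in the piece containing that cycle. A sequence as in (ii) thus restricts to a monotonic sequence in each block. At least $k-D$ blocks receive no degenerate pivot, and each of them requires at least the number of pivots in (3). Since

$$(k-D)\mu\ge m-(D+1)\mu\ge m-C(D+1)\ell,$$

statement (ii) follows. □

Consider all problems (1) with $m$ equations and $\Delta\le U$, and all starting bases from which a regular run exists. Let $F(m,U)$ be the maximum, over these, of the number of pivots in a *shortest* regular run.

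**Corollary 4.1.** If $U\to\infty$ and $\log U=o(m)$, then

$$F(m,U)=(1-o(1))\,mU.$$

Moreover, $mU/4\le F(m,U)\le mU$ for every sufficiently large integer $U$ with $U\le2^{m/224}$. Both statements remain true if only planar transshipment problems are considered.

*Proof.* The upper bound is Theorem 2.1. For the lower bounds use Theorem 4.1 with $D=0$, first with arbitrarily small $\varepsilon$ and then with $\varepsilon=1/2$. □

### 4.1 Allowing more degenerate pivots

In the same asymptotic range, Theorem 4.1 gives the lower bound $(1-o(1))\,mU$ whenever $D=o(m/\log U)$. The restriction on $D$ cannot be dropped.

**Proposition 4.2.** In the problems constructed for Theorem 4.1, a feasible basis can be reached by at most $2m$ monotonic pivots if degenerate pivots are unrestricted.

*Proof.* Consider one block. In its starting tree every auxiliary node is a leaf. We make $J+2$ moves. In the last doubling, increase first $\eta$ and then $\xi$ to its upper bound, leaving the inner channel at width $0$. Then, in each tripling in turn, increase $\eta$ to its upper bound.

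Each move releases one tree arc and uses the ratio test on the nonnegative slacks. If an arc at an auxiliary node blocks the motion, put it into the tree, release the older tree arc of that node, and continue. The node is now attached to the side that pushes it, so it cannot block again during this move. The move ends when the intended upper bound joins the tree. At that point all auxiliary nodes are leaves again.

Only the $5J+2$ auxiliary nodes of the last doubling and of the triplings can block. Each move therefore takes at most $5J+3$ pivots, some possibly degenerate.

After these moves $w=L$, so goal $M$ is satisfied. One further pivot for each $y_j$ satisfies the other goals. Since $J\ge5$, the block uses at most

$$(J+2)(5J+3)+3^J\le2\cdot3^J\le2\mu$$

pivots. □

## 5 Conclusion

For regular runs, the bound $m\Delta$ of Bilen, Csizmadia and Illés is asymptotically exact when $\Delta\to\infty$ and $\log\Delta=o(m)$. This holds on planar networks and for the best possible choice of driving and entering variables. The variants suggested in [2, Section 4.1], which search for weakly degenerate columns or change the driving variable, obey the same lower bound as long as they make $o(m/\log\Delta)$ degenerate pivots.

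We do not claim that every run on our problems is regular, and we prove no lower bound for runs that make unrestricted use of an anti-degeneracy procedure. It remains open whether the lower bound $(1-o(1))\,m\Delta$ can be extended to sequences with $o(m)$ degenerate pivots.
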